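\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\fin}{\hfill$\diamond$}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\ran}{range}

\begin{document}
\title{Optimal and Near-Optimal State-Secrecy Codes\\ for Networked Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a sensor that reports the state of a linear Gaussian plant, with nondegenerate process noise, over a packet-drop channel that an eavesdropper also hears. Packets are real vectors, acknowledgments are reliable and public, and no key is shared in advance. Known State-Secrecy Codes give asymptotic guarantees once the user has received one packet that the eavesdropper missed. We determine the largest error covariance that can be imposed on the eavesdropper, at each finite time and for each sequence of channel outcomes, by any code that keeps the user optimal under every drop pattern. For state measurements and an invertible system matrix, a deterministic linear code attains this maximum. From the first such missed packet on, the eavesdropper's error follows the open-loop recursion exactly, even if she intercepts everything afterwards. No linear code attains the maximum with shorter packets. For an arbitrary system matrix and detectable output measurements, a randomized linear code comes within any prescribed factor $1-\epsilon$ of the maximum, uniformly in time. We also characterize the systems for which a linear code can reach $\epsilon=0$.
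\end{abstract}

\section{Introduction}
Wireless sensors broadcast the state of a physical process to every receiver within range. An eavesdropper who listens to such a link can track the process as well as its operator does. This paper asks how much of that ability can be removed by coding, if the authorized user must suffer neither delay nor loss of accuracy.

Encryption offers one defense when a key is available; see \cite{hu} for a recent design tailored to state estimation. Information-theoretic methods instead draw secrecy from the channel \cite{wyner}, in particular from erasures and public feedback \cite{czap}, and have been applied to dynamical sources \cite{wiese}. Control-theoretic mechanisms withhold packets \cite{tgp16,leong}, at some cost to the user, or combine linear transformations with artificial noise \cite{yang}.

Our starting point is the State-Secrecy Code of Tsiamis, Gatsis and Pappas \cite{tgp17}. Its packet is $x_k-A^{k-t}x_t$, where $A$ is the system matrix and $x_t$ is the last acknowledged state. A \emph{critical event} is a transmission that reaches the user but not the eavesdropper. Their main theorem assumes that the spectral radius $\rho(A)$ exceeds one. It shows that the user stays optimal, while a critical event at time $k_0$ forces the eavesdropper's mean square error above $c\rho(A)^{2(k-k_0)}$.

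The same authors later treated stable systems \cite{tgp18a}, and then invertible $A$ with no eigenvalue on the unit circle \cite{tgp18b}. There, the error in the stable coordinates converges to the open-loop error. They note in \cite{tgp18b} that their code needs infinitely many critical events to make a marginally stable mode's error diverge, and they leave the secrecy of past states for future work. Codes for general linear systems are also the subject of \cite{marelli}.\footnote{We were unable to consult the text of \cite{marelli}. We therefore claim no priority for the removal of spectral assumptions as such. Our contribution is the finite-time optimum and the codes that attain or approach it.} Corrupted or absent acknowledgments are studied in \cite{luecke,kennedy}.

Under the codes of \cite{tgp17,tgp18a,tgp18b}, packets intercepted after the critical event remain useful to the eavesdropper. Her error can be smaller than necessary by an arbitrarily large factor (Section~\ref{sec:num}). Here we construct packets that are independent both of the current state and of all states before the critical event. The sensor does not need to know when that event took place.

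Section~\ref{sec:form} sets up the model and states a bound valid for all codes. Section~\ref{sec:state} attains it for state measurements, and Section~\ref{sec:out} treats output measurements and singular dynamics. Our contributions are as follows.
\begin{itemize}
\item We bound the eavesdropper's error covariance under every code, possibly nonlinear or randomized, that keeps the user optimal for all drop patterns (Proposition~\ref{prop:conv}).
\item For state measurements and invertible $A$, a deterministic linear code meets the bound with equality at all times, for every channel law (Theorem~\ref{thm:main}). Each of its packets has the least dimension that a linear code with this property can have (Proposition~\ref{prop:size}).
\item For any $A$ and detectable outputs, a randomized linear code meets the bound within a factor $1-\epsilon$ (Theorem~\ref{thm:out}). We give a necessary and sufficient condition for a linear code to meet it exactly (Proposition~\ref{prop:iff}).
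\item For state measurements, the $1-\epsilon$ guarantee extends to any fixed-length window of recent states that starts at or after the critical event (Corollary~\ref{cor:win}).
\end{itemize}
Sections~\ref{sec:num} and \ref{sec:concl} contain numerical examples and closing remarks. The proofs are collected in two appendices.

\section{Problem formulation}\label{sec:form}
We use the model of \cite{tgp17}, without its instability assumption and with a larger class of encoders. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $\succeq$ is the semidefinite order.

\subsection{Dynamical system model}
For $k\ge0$, the state $x_k\in\R^n$ and the output $y_k$ obey
\begin{equation}\label{eq:sys}
x_k=Ax_{k-1}+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
with $x_{-1}=0$. The vectors $w_k\sim\mathcal N(0,Q_k)$ and $v_k\sim\mathcal N(0,R)$ are mutually independent. Here $Q_0=\Sigma_0$ is the covariance of $x_0=w_0$, and $Q_k=Q$ for $k\ge1$. All matrices are public. The following is assumed throughout.

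\begin{assumption}\label{as}
$Q\succ0$, $\Sigma_0\succ0$, $R\succeq0$, and $(A,C)$ is detectable.\fin
\end{assumption}

By \emph{state measurements} we mean $C=I$, $R=0$. We put $q=\min\{\lambda_{\min}(Q),\lambda_{\min}(\Sigma_0)\}$ and
\[
W_{t,k}=\sum_{j=t+1}^{k}A^{k-j}Q_j(A')^{k-j},\qquad -1\le t\le k .
\]
Let $\bar x_k=\E\{x_k|y_{0:k}\}$ be the Kalman estimate and $\bar P_k$ its error covariance, with $\bar x_{-1}=0$ and $\bar P_{-1}=0$. The error $x_k-A^{k-t}\bar x_t$ of the prediction from time $t$ has covariance
\begin{equation}\label{eq:pred}
P_{k|t}=A^{k-t}\bar P_t(A')^{k-t}+W_{t,k}.
\end{equation}
For state measurements, $\bar x_k=x_k$ and $P_{k|t}=W_{t,k}$.

\subsection{Channel model}
At time $k$ the sensor sends a real vector $z_k$, and quantization is neglected. The user obtains $z_k$ if $\gamma_{u,k}=1$ and nothing if $\gamma_{u,k}=0$. The variable $\gamma_k\in\{0,1\}$ plays the same role for the eavesdropper. Acknowledgments reveal $\gamma_{u,k}$ to both the sensor and the eavesdropper. We write $g_{0:k}=(\gamma_{u,0:k},\gamma_{0:k})$ and call its possible values \emph{patterns}. The outcomes are independent of the noises. Their joint law, the \emph{channel law}, is otherwise arbitrary, and may be concentrated on a single sequence.

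\subsection{Encoder definition}
A \emph{code} is a sequence of Borel maps
\[
z_k=f_k(y_{0:k},r,\gamma_{u,0:k-1}).
\]
Here $r$ is a sequence of independent zero-mean Gaussian variables, known only to the sensor and independent of everything else. The dimension of $z_k$ is finite and may depend on $\gamma_{u,0:k-1}$. The code is \emph{deterministic} if it ignores $r$. It is \emph{linear} if, for each value of $\gamma_{u,0:k-1}$, the map $f_k$ is a linear function of $y_{0:k}$ and finitely many entries of $r$.

\subsection{MMSE estimation}
Both receivers know the code. Their information at time $k$ is
\begin{align*}
\I^u_k&=\sigma(\gamma_{u,0:k};\ \gamma_{u,j}z_j,\ j\le k),\\
\I_k&=\sigma(g_{0:k};\ \gamma_jz_j,\ j\le k).
\end{align*}
The eavesdropper's minimum mean square error (mmse) estimate and its error covariance are
\[
\hat x_k=\E\{x_k|\I_k\},\qquad P_k=\Cov\{x_k|\I_k\},
\]
with $\hat x_{-1}=0$ and $P_{-1}=0$.

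\begin{definition}[Lossless code]
A code is lossless if, for every $k$ and every fixed pattern with $\gamma_{u,k}=1$, the estimate $\bar x_k$ is almost surely a function of the packets that the user has received up to time $k$.\fin
\end{definition}

Since $x_k-\bar x_k$ is independent of $(y_{0:k},r)$, this says that at each reception the user's mmse estimate is $\bar x_k$, with error covariance $\bar P_k$. It is the user optimality condition of \cite{tgp17}, required for every channel law. The codes of \cite{tgp17,tgp18a,tgp18b} are linear and lossless. \emph{Perfect secrecy} in the sense of \cite{tgp17} means that the user is optimal and $\Tr P_k\to\infty$ almost surely.

\subsection{Problem}
Let
\[
k_0=\inf\{k\ge0:\gamma_{u,k}=1,\ \gamma_k=0\}
\]
be the time of the first critical event, possibly infinite. Let
\[
\tau_k=\max\{0\le j\le k:\ j<k_0,\ \gamma_j=1\}
\]
be the latest interception up to time $k$ that precedes it. An empty maximum is $-1$. The time $\tau_k$ is a function of $g_{0:k}$. For $k\ge k_0-1$ it has a constant value, denoted by $\tau$. Our benchmark is
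\[
P^\star_k=P_{k|\tau_k}.
\]

\begin{proposition}[Limit of secrecy]\label{prop:conv}
Under any lossless code, $\bar x_{\tau_k}$ is almost surely determined by $\I_k$, and
\[
\E\{P_k|g_{0:k}\}\preceq P_k^\star\quad\text{a.s., for all }k\ge0.
\]
If the code is linear, then $P_k\preceq P_k^\star$ almost surely.\fin
\end{proposition}

The reason is that before $k_0$ the eavesdropper holds every packet the user holds, so she can run the user's decoder.

\begin{definition}[Optimal secrecy]
A lossless code achieves \emph{optimal secrecy} if, for every channel law, $P_k=P^\star_k$ almost surely for all $k\ge0$. It achieves \emph{$\epsilon$-optimal secrecy} if the same holds with $P_k\succeq(1-\epsilon)P_k^\star$.\fin
\end{definition}

\begin{problem}
Find linear codes with finite memory that achieve optimal secrecy or, where that is impossible, $\epsilon$-optimal secrecy.
\end{problem}

\section{Optimal secrecy with state measurements}\label{sec:state}
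In this section the sensor measures the state and $A$ is invertible. Following \cite{tgp17}, we encode relative to the \emph{reference time}
\[
t_k=\max\{0\le t<k:\gamma_{u,t}=1\}.
\]
Our user will keep the noise $w_{t_k}$ in addition to the state $x_{t_k}$. This noise is propagated through the adjoint dynamics and serves as a mask.

\begin{definition}[Bridge code]
Let $t=t_k$. Put $\lambda_k=0$ if $t=-1$, and otherwise
\[
\lambda_k=(A')^{-(k-t)}Q_t^{-1}w_t .
\]
The packet is
\begin{equation}\label{eq:code}
z_k=\begin{bmatrix}x_k-A^{k-t}x_t-W_{t,k}\lambda_k\\ w_k-Q_k\lambda_k\end{bmatrix}.
\end{equation}
If $t=k-1$, the two blocks are equal and only one is sent.\fin
\end{definition}

A user who knows $(x_t,w_t)$ computes $\lambda_k$ and reads $(x_k,w_k)$ from $z_k$. Algorithm~\ref{alg} generates the packets recursively, using the identity $W_{t,k}=AW_{t,k-1}A'+Q_k$. Apart from fixed matrices it stores $O(n)$ numbers, and it performs $O(n^2)$ operations per step. These are the same orders as in \cite{tgp17}.

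\begin{algorithm}[t]
\caption{Bridge code}\label{alg}
\begin{algorithmic}[1]
\State $a\gets0$, $\lambda\gets0$, $x_{-1}\gets0$
\For{$k=0,1,\dots$}
\State $w\gets x_k-Ax_{k-1}$, \ $\lambda\gets(A')^{-1}\lambda$
\State $b\gets w-Q_k\lambda$, \ $a\gets Aa+b$
\State Send $b$ if $t_k=k-1$, and $(a,b)$ otherwise
\If{the packet is acknowledged}
\State $a\gets0$, \ $\lambda\gets Q_k^{-1}w$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{example}
Take the random walk $A=Q=\Sigma_0=1$ and the following outcomes:
\[
\begin{array}{|c|c|c|r|l|}\hline
k&\gamma_{u,k}&\gamma_k&t_k&z_k\\\hline
0&0&1&-1&w_0\\
1&1&0&-1&(w_0+w_1,\ w_1)\\
2&0&1&1&w_2-w_1\\
3&1&1&1&(w_2+w_3-2w_1,\ w_3-w_1)\\\hline
\end{array}
\]
Here $k_0=1$ and $\tau=0$. The eavesdropper learns $x_0$ and the differences between $w_1,w_2,w_3$. These are independent of $x_3-x_0=w_1+w_2+w_3$, so $P_3=3$. The code of \cite{tgp17} reveals $w_2$ and $w_3$, and gives $P_3=1$.\fin
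\end{example}

\begin{theorem}[Optimal secrecy]\label{thm:main}
Consider system \eqref{eq:sys} under Assumption~\ref{as}, with state measurements and invertible $A$. Then:
\begin{enumerate}
\item[(i)] the code \eqref{eq:code} is lossless and achieves optimal secrecy, that is, for every channel law,
\[
P_k=W_{\tau_k,k}\quad\text{a.s., for all }k\ge0;
\]
\item[(ii)] the conditional law of $(x_k,x_{k+1},\dots)$ given $\I_k$ equals its conditional law given $(g_{0:k},x_{\tau_k})$. In particular, almost surely, for all $k\ge k_0$,
\begin{equation}\label{eq:ol}
\hat x_k=A\hat x_{k-1},\qquad P_k=AP_{k-1}A'+Q_k.
\end{equation}
\end{enumerate}\fin
\end{theorem}

For inference about the present and the future, one critical event is thus equivalent to disconnecting the eavesdropper permanently. By Proposition~\ref{prop:conv}, every lossless code gives her $(g_{0:k},x_{\tau_k})$. Part (ii) therefore shows that the bridge code maximizes her Bayes risk for every nonnegative loss on present and future states, and not only for the quadratic one.

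The theorem rests on the following property of a single packet.

\begin{lemma}[Bridge property]\label{lem:bridge}
Fix a pattern with $t_k=t\ge0$. The packet \eqref{eq:code} satisfies $\E\{z_kx_\ell'\}=0$ for all $\ell<t$ and all $\ell\ge k$.\fin
\end{lemma}

\begin{remark}
The packet describes only the deviation of the trajectory from its interpolation between $x_{t-1}$ and $x_k$, which explains the name. The orthogonality of such interpolation errors is classical. For $t=k-1$, the packet is, up to an invertible factor, the conjugate process in the theory of reciprocal processes \cite{levy}. The closest idea in secrecy coding is that of \cite{tgp18a}, whose packet is uncorrelated with $x_k$ under the stationary law. That property is lost on conditioning on the states which the eavesdropper has already decoded. The two-sided property in Lemma~\ref{lem:bridge} survives this conditioning.\fin
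\end{remark}

\subsection{Growth of the eavesdropper's error covariance}
Let $P^{op}_k=W_{-1,k}$ be the covariance of $x_k$, which is the error of an eavesdropper who never intercepts anything.

\begin{corollary}[Growth of the error]\label{cor:rate}
In the setting of Theorem~\ref{thm:main}, almost surely, for all $k\ge k_0$,
\begin{equation}\label{eq:rate}
P_k\succeq\frac{q}{\|P^{op}_{k_0}\|}P^{op}_k,\qquad
\Tr P_k\ge q\sum_{i=0}^{k-k_0}\rho(A)^{2i}.
\end{equation}
Hence perfect secrecy holds if $\rho(A)\ge1$ and $k_0<\infty$ almost surely. If $\rho(A)<1$, no code achieves perfect secrecy.\fin
\end{corollary}

The bound proved in \cite[Theorem~1]{tgp17} is the last term of the sum in \eqref{eq:rate}. The full sum also diverges when $\rho(A)=1$, so a single critical event suffices for integrators and oscillators.

\subsection{Packet size}
The bridge code sends $n$ numbers after a reception and $2n$ after a drop. Earlier codes always send $n$. Within linear codes, the extra block cannot be avoided.

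\begin{proposition}[Minimal packets]\label{prop:size}
In the setting of Theorem~\ref{thm:main}, let a linear code, possibly randomized, achieve optimal secrecy. For every $k$ and every history $\gamma_{u,0:k-1}$, the dimension of $z_k$ is at least $n$. It is at least $2n$ if $k\ge1$ and $\gamma_{u,k-1}=0$.\fin
\end{proposition}

\section{Near-optimal secrecy with output measurements}\label{sec:out}
We now require only Assumption~\ref{as}, so $A$ may be singular. As in \cite{tgp17}, the sensor runs a Kalman filter, but the filter need not be in steady state. Put
\[
\bar w_k=\bar x_k-A\bar x_{k-1},\quad \bar Q_k=\Cov\{\bar w_k\},\quad \tilde x_k=x_k-\bar x_k.
\]
The vector $\bar w_k$ is linear in $y_{0:k}$ and independent of $y_{0:k-1}$, and $\tilde x_k$ is independent of $y_{0:k}$ \cite{anderson}. Moreover,
\[
\bar q=\sup_k\|\bar Q_k\|<\infty .
\]
Indeed, $\bar Q_k\preceq\bar Q_k+\bar P_k=P_{k|k-1}$. The last matrix is dominated by the bounded error covariance of any stable one-step observer, and such an observer exists by detectability.

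The matrices $A$ and $\bar Q_k$ can no longer be inverted. We replace $A$ in the adjoint dynamics by an invertible matrix $B$ such that
\[
\beta=\sum_{i\ge0}\|B^i-A^i\|^2<\infty .
\]
If $A$ is invertible, we take $B=A$. The mask is now drawn by the sensor: let $r_0,r_1,\dots$ be independent $\mathcal N(0,\sigma^2I_n)$ vectors with $\sigma>0$, and let $r_{-1}=0$. With $t=t_k$, define
\[
\lambda_k=(B')^{-(k-t)}r_t,\qquad V_{t,k}=\sum_{j=t+1}^kA^{k-j}\bar Q_j(B')^{k-j},
\]
and send
\begin{equation}\label{eq:code2}
z_k=\begin{bmatrix}\bar x_k-A^{k-t}\bar x_t-V_{t,k}\lambda_k\\ r_k-\lambda_k\end{bmatrix}\in\R^{2n}.
\end{equation}

\begin{theorem}[Near-optimal secrecy]\label{thm:out}
Consider system \eqref{eq:sys} under Assumption~\ref{as}. Then:
\begin{enumerate}
\item[(i)] the code \eqref{eq:code2} is lossless and, for every channel law,
\[
(1-\epsilon)P^\star_k\preceq P_k\preceq P^\star_k\quad\text{a.s., for all }k\ge0,
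\]
where $\epsilon=\kappa/q$ and $\kappa=\bar q\beta+2(1+\beta)/\sigma^2$;
\item[(ii)] for every $A$, one can choose $B$ and $\sigma$, independently of the channel law, to make $\epsilon$ arbitrarily small;
\item[(iii)] if $\epsilon<1$, both bounds in \eqref{eq:rate} hold with $q$ replaced by $(1-\epsilon)q$. Perfect secrecy then holds if $\rho(A)\ge1$ and $k_0<\infty$ almost surely.
\end{enumerate}\fin
\end{theorem}

The loss $\epsilon$ does not accumulate with the number of intercepted packets. The price of a small $\epsilon$ is a large mask variance and, for singular $A$, a large gain $B^{-1}$. The proof shows that each component of the prediction error is close to a variable about which the eavesdropper knows nothing.

\begin{lemma}\label{lem:zeta}
Fix a pattern up to time $k$ with $k_0\le k$, and let $\mu\in\R^n$. Under the code \eqref{eq:code2}, the variable
\[
\zeta=\mu'\tilde x_k+\sum_{j=\tau+1}^{k}\mu'B^{k-j}\big(\bar w_j+\sigma^{-2}r_j\big)
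\]
is independent of the family of packets intercepted up to time $k$.\fin
\end{lemma}

The next result identifies the systems for which linear codes must incur some loss.

\begin{proposition}[Exact attainment]\label{prop:iff}
Under Assumption~\ref{as}, a linear code achieving optimal secrecy exists if and only if
\begin{equation}\label{eq:range}
\ran\bar Q_{k+1}\subseteq\ran(A\bar Q_k)\quad\text{for all }k\ge0 .
\end{equation}
The code can then be taken deterministic. For state measurements, \eqref{eq:range} holds exactly when $A$ is invertible.\fin
\end{proposition}

\begin{remark}
If nonlinear codes are allowed, the one-time pad \cite{shannon} with keys drawn from erasures \cite{czap} always attains $P_k^\star$. Let packet $k$ carry a fresh uniform number $u_k\in[0,1)$, whose digits are split into independent uniform numbers $u_k^{(1)},u_k^{(2)},\dots$. Let it also carry $\phi(\bar x_k)+\sum_{j<k}\gamma_{u,j}u_j^{(k)}\bmod 1$, where $\phi:\R^n\to[0,1)$ is a Borel injection. Each message sent at $k>k_0$ is padded by $u_{k_0}^{(k)}$, which appears in no other intercepted packet. This scheme packs infinitely many keys into the digits of one number. The codes \eqref{eq:code} and \eqref{eq:code2} use only matrix operations on a few $n$-vectors.\fin
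\end{remark}

Because \eqref{eq:code2} tolerates singular dynamics, it can be applied to a stack of delayed states. This protects the recent past jointly with the present.

\begin{corollary}[Past states]\label{cor:win}
Assume state measurements and Assumption~\ref{as}, with $A$ arbitrary. Fix an integer $d\ge0$ and $\epsilon>0$, and let $X_k=(x_k',\dots,x_{k-d}')'$. There is a lossless randomized linear code with packets in $\R^{2n(d+1)}$ such that, for every channel law, almost surely, for all $k\ge k_0+d$,
\[
\Cov\{X_k|\I_k\}\succeq(1-\epsilon)\Cov\{X_k|g_{0:k},x_{\tau_k}\}.
\]\fin
\end{corollary}

\section{Numerical examples}\label{sec:num}
Consider a scalar plant $A=a\ne0$ with $Q=\Sigma_0=1$ and state measurements. Suppose that the user receives all packets and the eavesdropper misses only packet $k_0$. Put $m=k-k_0$.

The code of \cite{tgp17} gives $P_k=a^{2m}$, since it reveals every noise term except $w_{k_0}$. The code of \cite{tgp18b} coincides with it for $|a|>1$, and also for $|a|=1$ under the extension suggested there. For $|a|<1$, Lemmas~1 and~2 of \cite{tgp18b} give $P_{k+1}^{-1}=a^2P_k^{-1}+(1-a^2)^2$ with $P_{k_0}=1$. Hence
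\[
P_k=(1-a^2+a^{2m+2})^{-1}.
\]
The bridge code gives $P_k=\sum_{i=0}^ma^{2i}$ in all cases. On this pattern all three codes send one number per step. Table~\ref{tab} evaluates the formulas.

\begin{table}[t]
\caption{Eavesdropper's error $m$ steps after one critical event}\label{tab}
\centering
\begin{tabular}{|c|cc|cc|}\hline
&\multicolumn{2}{c|}{$m=10$}&\multicolumn{2}{c|}{$m=50$}\\
$a$&\cite{tgp18b}&bridge&\cite{tgp18b}&bridge\\\hline
0.99&1.22&9.97&2.64&32.2\\
1&1&11&1&51\\
1.01&1.22&12.2&2.70&87.5\\
1.2&38.3&123&$8.28\cdot10^7$&$2.71\cdot10^8$\\\hline
\end{tabular}
\end{table}

For $|a|>1$, the ratio of the two errors tends to $a^2/(a^2-1)$ as $m\to\infty$. This limit is unbounded as $|a|\downarrow1$. For $|a|=1$, the ratio is $m+1$.

\section{Conclusion}\label{sec:concl}
A lossless code cannot hide the last estimate intercepted before the first critical event. With state measurements and invertible dynamics, the bridge code reveals nothing more about the current state, and its packets are as short as linearity permits. For all other systems satisfying Assumption~\ref{as}, randomized linear codes come arbitrarily close to the same limit.

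The analysis assumes exact real packets and reliable acknowledgments. For stable modes, the gain $(A')^{-(k-t_k)}$ grows during a run of drops, as does the gain in \cite{tgp18b}. Determining the best secrecy under a finite bit rate is a natural next problem.

\appendices
\section{Estimation formulas}
Fix $k$ and a pattern $s=(s_{u,0:k},s_{0:k})$. Let $z_j(s)$ be the packet produced at time $j$ when the outcomes are frozen at $s$. It is a function of $(y_{0:j},r)$, and depends on $s$ only through $s_{u,0:j-1}$. Put
\begin{align*}
\J_k(s)&=\{z_j(s):j\le k,\ s_j=1\},\\
\J^u_k(s)&=\{z_j(s):j\le k,\ s_{u,j}=1\}.
\end{align*}
We drop the argument $s$ when the pattern is clear. The first lemma is the conditioning argument of \cite[Appendix~A]{tgp17}, which applies to any code.

\begin{lemma}\label{lem:freeze}
If $Y$ is an integrable function of the state trajectory, then $\E\{Y|\I_k\}=\E\{Y|\J_k(s)\}$ almost surely on $\{g_{0:k}=s\}$.\fin
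\end{lemma}
\begin{proof}
The event $\{g_{0:k}=s\}$ belongs to $\I_k$. Its subsets in $\I_k$ have the form $\{g_{0:k}=s\}\cap F$ with $F\in\sigma(\J_k(s))$. The outcomes are independent of $(Y,\J_k(s))$. So $Y$ and $\E\{Y|\J_k(s)\}$ both have integral $\mathbb P(g_{0:k}=s)\E\{Y\mathbf 1_F\}$ over such a set.
\end{proof}

It is therefore enough to work with fixed patterns, and we do so from now on. For a linear code, all variables are then jointly Gaussian with zero mean. Conditional means are linear, conditional covariances are deterministic, and uncorrelated families are independent.

By the definitions of $k_0$ and $\tau_k$, each intercepted index $j\le k$ satisfies
\begin{equation}\label{eq:split}
j\le\tau_k\qquad\text{or}\qquad j>t_j\ge k_0>\tau_k .
\end{equation}
Define the prediction error
\begin{equation}\label{eq:e}
e_k=x_k-A^{k-\tau_k}\bar x_{\tau_k}=\tilde x_k+\sum_{j=\tau_k+1}^kA^{k-j}\bar w_j .
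\end{equation}
It has zero mean and covariance $P_k^\star$, and it is independent of $(y_{0:\tau_k},r)$.

\begin{lemma}[Estimation formula]\label{lem:formula}
For a lossless code and a fixed pattern, $\bar x_{\tau_k}$ is almost surely a function of $\J_k$, and
\begin{equation}\label{eq:formula}
\E\big\{\Cov\{x_k|\J_k\}\big\}=P^\star_k-\Cov\big\{\E\{e_k|\J_k\}\big\}.
\end{equation}
If the code is linear, the left side is $P_k$. In that case $P_k=P^\star_k$ if and only if $e_k$ is uncorrelated with every packet in $\J_k$.\fin
\end{lemma}
\begin{proof}
Put $t=\tau_k$. The first claim is trivial if $t=-1$. Otherwise, let $\tilde s$ be a pattern up to time $t$ with user outcomes $(s_{u,0:t-1},1)$. Then $z_j(\tilde s)=z_j(s)$ for $j\le t$. Since $t<k_0$, every $j<t$ with $s_{u,j}=1$ has $s_j=1$. Also $s_t=1$. Hence $\J^u_t(\tilde s)\subseteq\J_k(s)$, and losslessness for $\tilde s$ proves the first claim.

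It follows that $\Cov\{x_k|\J_k\}=\Cov\{e_k|\J_k\}$, and \eqref{eq:formula} is the law of total covariance for $e_k$. For a linear code, the conditional covariance is deterministic, and $\E\{e_k|\J_k\}$ is the orthogonal projection of $e_k$ onto the span of the entries of the intercepted packets.
\end{proof}

\section{Proofs of results}
\subsection{Proof of Proposition~\ref{prop:conv}}
The first claim is in Lemma~\ref{lem:formula}. By Lemma~\ref{lem:freeze} and the independence of the outcomes, $\E\{P_k|g_{0:k}\}$ equals the left side of \eqref{eq:formula} on $\{g_{0:k}=s\}$. For a linear code, so does $P_k$. The term subtracted in \eqref{eq:formula} is positive semidefinite.\qed

\subsection{Proof of Lemma~\ref{lem:bridge}}
Since $x_k-A^{k-t}x_t=\sum_{j=t+1}^kA^{k-j}w_j$, the packet is a linear function of $w_t,\dots,w_k$. This settles the case $\ell<t$.

Let $\ell\ge k$. For $0\le j\le\ell$ we have $\E\{w_jx_\ell'\}=Q_j(A')^{\ell-j}$. Therefore
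\begin{align*}
\E\{\lambda_kx_\ell'\}&=(A')^{-(k-t)}(A')^{\ell-t}=(A')^{\ell-k},\\
\E\{(x_k-A^{k-t}x_t)x_\ell'\}&=W_{t,k}(A')^{\ell-k},\\
\E\{w_kx_\ell'\}&=Q_k(A')^{\ell-k}.
\end{align*}
Substitution in \eqref{eq:code} gives zero in both blocks.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
At the first reception, $\lambda_k=0$ and the packet gives $(x_k,w_k)$. At a later reception, the user knows $(x_{t_k},w_{t_k})$ by induction, computes $\lambda_k$, and recovers $(x_k,w_k)$ from \eqref{eq:code}. So the code is lossless.

Fix $k$ and a pattern, and put $t=\tau_k$. For $\ell\ge k$ let
\[
\xi_\ell=x_\ell-A^{\ell-t}x_t=\sum_{i=t+1}^{\ell}A^{\ell-i}w_i .
\]
Let $z_j\in\J_k$, and consider the two cases in \eqref{eq:split}.

\emph{Case I: $j\le t$.} The packet is a function of $w_0,\dots,w_t$, so it is uncorrelated with $\xi_\ell$.

\emph{Case II: $j>t_j\ge k_0>t$.} Lemma~\ref{lem:bridge} applies to $z_j$. Since $\ell\ge j$ and $t<t_j$, the packet is uncorrelated with both $x_\ell$ and $x_t$, and hence with $\xi_\ell$.

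By joint Gaussianity, the sequence $(\xi_\ell)_{\ell\ge k}$ is independent of $\J_k$. By Lemma~\ref{lem:formula}, $x_t$ is a function of $\J_k$. The conditional law of $(A^{\ell-t}x_t+\xi_\ell)_{\ell\ge k}$ given $\J_k$ is thus its conditional law given $x_t$. With Lemma~\ref{lem:freeze}, this proves the first claim of (ii). In particular,
\[
\hat x_k=A^{k-\tau_k}x_{\tau_k},\qquad P_k=W_{\tau_k,k},
\]
which proves (i). For $k\ge k_0$ we have $\tau_k=\tau_{k-1}=\tau<k$, and \eqref{eq:ol} follows.\qed

\subsection{Proof of Corollary~\ref{cor:rate}}
We prove \eqref{eq:rate} for $P_k^\star$ using only Assumption~\ref{as}. Let $m=k-k_0\ge0$. By \eqref{eq:pred},
\begin{align*}
P^\star_k&=A^mP^\star_{k_0}(A')^m+W_{k_0,k},\\
P^{op}_k&=A^mP^{op}_{k_0}(A')^m+W_{k_0,k}.
\end{align*}
Put $c=q/\|P^{op}_{k_0}\|\le1$. Since $\tau<k_0$, we have $P^\star_{k_0}\succeq Q_{k_0}\succeq qI\succeq cP^{op}_{k_0}$. This gives $P_k^\star\succeq cP_k^{op}$. It also gives $P^\star_k\succeq q\sum_{i=0}^mA^i(A')^i$, and $\Tr A^i(A')^i\ge\|A^i\|^2\ge\rho(A)^{2i}$. Theorem~\ref{thm:main} now yields \eqref{eq:rate}, and the sum diverges when $\rho(A)\ge1$.

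If $\rho(A)<1$, then $\E\Tr P_k\le\Tr P^{op}_k$ is bounded under every code. By Fatou's lemma, $\liminf_k\Tr P_k<\infty$ almost surely.\qed

\subsection{Proof of Proposition~\ref{prop:size}}
Extend the given history by $s_{u,k}=s_{u,k+1}=1$. By losslessness and Gaussianity, $x_k$ is a linear function of $\J_k^u$, and $x_{k+1}$ is a linear function of $\J^u_{k+1}$. Packets sent before time $k$ are independent of $w_k$. Thus $Q_k=\E\{x_kw_k'\}=M_0\E\{z_kw_k'\}$ for some matrix $M_0$, and $z_k$ has dimension at least $n$.

Now let $k\ge1$ and $s_{u,k-1}=0$. For $t\in\{k-2,k-1\}$, let the eavesdropper intercept exactly the packets with index $j\le t$ or $j=k+1$. In both patterns $k_0=k$ and $\tau_{k+1}=t$, and the transmitted packets are the same. By optimal secrecy and Lemma~\ref{lem:formula}, $z_{k+1}$ is uncorrelated with both
\[
Aw_k+w_{k+1}\quad\text{and}\quad A^2w_{k-1}+Aw_k+w_{k+1}.
\]
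As $A$ is invertible, $z_{k+1}$ is uncorrelated with
\[
\xi=\begin{bmatrix}w_{k-1}\\Aw_k+w_{k+1}\end{bmatrix}.
\]
The packets that the user received before time $k$ were sent by time $k-2$, so they are also uncorrelated with $\xi$. Both $x_k$ and $w_{k+1}=x_{k+1}-Ax_k$ are linear in $\J^u_{k+1}$. Hence, for some matrix $M$,
\[
M\,\E\{z_k\xi'\}=\E\left\{\begin{bmatrix}x_k\\w_{k+1}\end{bmatrix}\xi'\right\}
=\begin{bmatrix}AQ_{k-1}&QA'\\0&Q\end{bmatrix}.
\]
The right side has rank $2n$, so $z_k$ has dimension at least $2n$.\qed

\subsection{Proof of Lemma~\ref{lem:zeta}}
The vectors $\tilde x_k,\bar w_0,\dots,\bar w_k,r_0,\dots,r_k$ are mutually independent. A packet with index at most $\tau$ is a function of $(\bar w_i,r_i)_{i\le\tau}$, so it is uncorrelated with $\zeta$.

For $\tau<i\le k$ we have
\[
\E\{\bar w_i\zeta\}=\bar Q_i(B')^{k-i}\mu,\qquad \E\{r_i\zeta\}=(B')^{k-i}\mu .
\]
By \eqref{eq:split}, any other intercepted packet $z_j$ has $t=t_j>\tau$. Therefore
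\[
\E\{\lambda_j\zeta\}=(B')^{-(j-t)}(B')^{k-t}\mu=(B')^{k-j}\mu=\E\{r_j\zeta\}
\]
and
\begin{align*}
\E\{(\bar x_j-A^{j-t}\bar x_t)\zeta\}&=\sum_{i=t+1}^jA^{j-i}\bar Q_i(B')^{k-i}\mu\\
&=V_{t,j}(B')^{k-j}\mu=V_{t,j}\E\{\lambda_j\zeta\}.
\end{align*}
Both blocks of $z_j$ are thus uncorrelated with $\zeta$. Joint Gaussianity gives independence.\qed

\subsection{Proof of Theorem~\ref{thm:out}}
\emph{Part (i).} A user who knows $(\bar x_{t_k},r_{t_k})$ recovers $(\bar x_k,r_k)$ from \eqref{eq:code2}. By induction the code is lossless, and Proposition~\ref{prop:conv} gives the upper bound.

Fix $k$ and a pattern. If $k<k_0$, all intercepted indices are at most $\tau_k$. Then $e_k$ is independent of $\J_k$, and $P_k=P_k^\star$.

Let $k\ge k_0$, $N=k-\tau\ge1$ and $\mu\in\R^n$. By Lemma~\ref{lem:zeta}, $\E\{\mu'e_k|\J_k\}=\E\{\mu'e_k-\zeta|\J_k\}$. Formula \eqref{eq:formula} and Jensen's inequality give
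\[
\mu'(P_k^\star-P_k)\mu\le\E(\mu'e_k-\zeta)^2 .
\]
Put $D_i=B^i-A^i$. By \eqref{eq:e} and independence, the right side equals
\[
\sum_{i=0}^{N-1}\Big(\mu'D_i\bar Q_{k-i}D_i'\mu+\sigma^{-2}\|(B')^i\mu\|^2\Big).
\]
Let $S=\sum_{i=0}^{N-1}\|(A')^i\mu\|^2$, and note that $\|\mu\|^2\le S$. The first terms sum to at most $\bar q\beta S$. Since
\[
\|(B')^i\mu\|^2\le2\|(A')^i\mu\|^2+2\|D_i\|^2\|\mu\|^2,
\]
the second terms sum to at most $2(1+\beta)S/\sigma^2$. Consequently,
\begin{equation}\label{eq:kappa}
\mu'(P_k^\star-P_k)\mu\le\kappa S .
\end{equation}
Finally, $\mu'P_k^\star\mu\ge\mu'W_{\tau,k}\mu\ge qS$. This proves the lower bound.

\emph{Part (ii).} We have $\R^n=\ran A^n\oplus\ker A^n$, where $A$ is invertible on the first summand and nilpotent on the second. Let $\Pi$ be the projection onto the second summand along the first, and let $J=A\Pi$, so that $J^n=0$. For $0<\delta\le1/2$, the matrix $B=A+\delta\Pi$ is invertible and
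\[
B^i-A^i=\big((J+\delta I)^i-J^i\big)\Pi .
\]
For each $i$, this tends to zero with $\delta$. For $0\le\delta\le1/2$,
\[
\|(J+\delta I)^i\|\le\sum_{l=0}^{\min\{i,n-1\}}\binom il2^{l-i}\|J\|^l,
\]
and the right side is square summable in $i$. So $\beta$ is finite, and $\beta\to0$ as $\delta\to0$ by dominated convergence. Taking $\delta$ small and $\sigma$ large makes $\kappa$ arbitrarily small.

\emph{Part (iii).} Combine part (i) with the bounds on $P_k^\star$ in the proof of Corollary~\ref{cor:rate}.\qed

\subsection{Proof of Proposition~\ref{prop:iff}}
\emph{Necessity.} Let the user receive packets $0,\dots,k+1$, and let the eavesdropper miss only packet $k$. Then $\tau_{k+1}=k-1$ and
\[
e_{k+1}=\tilde x_{k+1}+A\bar w_k+\bar w_{k+1}.
\]
By Lemma~\ref{lem:formula}, $e_{k+1}$ is uncorrelated with $z_{k+1}$. The same is true of $\tilde x_{k+1}$.

Suppose that $\mu'A\bar Q_k=0$. Then $\mu'A\bar w_k=0$ almost surely, so $\mu'\bar w_{k+1}$ is uncorrelated with $z_{k+1}$. By causality it is also uncorrelated with $z_0,\dots,z_k$. Since $\bar x_{k+1}$ is linear in these $k+2$ packets,
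\[
0=\E\{\mu'\bar w_{k+1}\bar x_{k+1}'\}=\mu'\bar Q_{k+1}.
\]
Taking orthogonal complements gives \eqref{eq:range}.

\emph{Sufficiency.} In \eqref{eq:code}, replace $x_j,w_j,Q_j$ by $\bar x_j,\bar w_j,\bar Q_j$, and replace $W_{t,k}$ by $\bar W_{t,k}=\sum_{j=t+1}^kA^{k-j}\bar Q_j(A')^{k-j}$. For $t=t_k\ge0$ use
\[
\lambda_k=H^\dagger\bar w_t,\qquad H=\bar Q_t(A')^{k-t},
\]
where $\dagger$ denotes the Moore--Penrose inverse. The user recovers $(\bar x_k,\bar w_k)$ as before.

For $\ell\ge k$, we have $\E\{\lambda_k\bar x_\ell'\}=H^\dagger H(A')^{\ell-k}$. The matrix $H^\dagger H$ is the orthogonal projection onto $\ran(A^{k-t}\bar Q_t)$. Iterating \eqref{eq:range} shows that this subspace contains $\ran(A^{k-j}\bar Q_j)$ for $t\le j\le k$. It therefore contains the ranges of the symmetric matrices $\bar W_{t,k}$ and $\bar Q_k$, so
\[
\bar W_{t,k}H^\dagger H=\bar W_{t,k},\qquad \bar Q_kH^\dagger H=\bar Q_k .
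\]
The computation in the proof of Lemma~\ref{lem:bridge} now gives $\E\{z_k\bar x_\ell'\}=0$ for $\ell<t$ and for $\ell\ge k$. By the two cases in \eqref{eq:split}, every packet in $\J_k$ is uncorrelated with $\bar x_k-A^{k-\tau_k}\bar x_{\tau_k}$. It is also uncorrelated with $\tilde x_k$, and hence with $e_k$. Lemma~\ref{lem:formula} gives $P_k=P_k^\star$.

For state measurements, $\bar Q_k=Q_k\succ0$, so \eqref{eq:range} reads $\ran A=\R^n$.\qed

\subsection{Proof of Corollary~\ref{cor:win}}
Set $x_j=0$ for $j<0$. Then $X_k=FX_{k-1}+Gw_k$, where $G=[I\ 0\ \cdots\ 0]'$ and $F$ maps $(\nu_0,\dots,\nu_d)$ to $(A\nu_0,\nu_0,\dots,\nu_{d-1})$. Apply the code \eqref{eq:code2} with $F$, $X_j$, $GQ_jG'$ in place of $A$, $\bar x_j$, $\bar Q_j$. The user recovers $X_k$ at each reception.

Fix a pattern and $k\ge k_0+d$, so that $N=k-\tau\ge d+1$. The derivation of \eqref{eq:kappa} does not use positive definiteness of the noise covariance. It gives
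\[
\mu'\big(\Omega-\Cov\{X_k|\J_k\}\big)\mu\le\kappa S,\qquad S=\sum_{i=0}^{N-1}\|(F')^i\mu\|^2,
\]
where $\Omega=\sum_{j=\tau+1}^kF^{k-j}GQ_jG'(F')^{k-j}=\Cov\{X_k|X_\tau\}$. Since $k-d>\tau$, the Markov property gives $\Omega=\Cov\{X_k|x_\tau\}$. Moreover,
\[
\mu'\Omega\mu\ge qT,\qquad T=\sum_{i=0}^{N-1}\|G'(F')^i\mu\|^2 .
\]

The square matrix $[G\ FG\ \cdots\ F^dG]$ is block triangular with identity blocks on its diagonal. So there is $c_1>0$ such that
\[
\|\nu\|^2\le c_1\sum_{l=0}^d\|G'(F')^l\nu\|^2\quad\text{for all }\nu .
\]
Taking $\nu=(F')^i\mu$ shows that the terms of $S$ with $i\le N-1-d$ sum to at most $c_1(d+1)T$. Each of the other $d$ terms is at most $\max\{1,\|F\|\}^{2d}$ times the term with $i=N-1-d$. Thus $S\le c_2T$, where $c_2$ depends only on $A$ and $d$. It follows that
\[
\Cov\{X_k|\J_k\}\succeq(1-\kappa c_2/q)\,\Omega .
\]
By the proof of Theorem~\ref{thm:out}(ii), applied to $F$, we can make $\kappa c_2/q\le\epsilon$.\qed

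\end{document}
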